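# THE WORST-CASE RATE OF AN ALGORITHM FOR NONNEGATIVE MINIMAL NORM SOLUTIONS OF LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahi and Ross compute the nonnegative solution of least norm of a linear system in $n$ unknowns by a sequence of Euclidean least distance problems. We determine the worst-case speed of their algorithm for the $\ell^p$-norm, for fixed $1<p<\infty$, $p\ne2$. For all large $n$ and all small $\varepsilon$, the number of iterations needed to reach relative duality gap $\varepsilon$ has exact order $n^{(p-2)/2}\varepsilon^{-(p-1)}$ if $p>2$, and $n^{(2-p)/p}\varepsilon^{-1}$ if $p<2$. For each such $n$, one system attains this order for all small $\varepsilon$. The order is the same when every step maximizes the new dual bound, although our system then depends on $\varepsilon$. For suitable smooth, strictly convex norms on $\mathbb R^4$, the original algorithm converges arbitrarily slowly.

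**Key words.** Minimal norm solutions, Least distance problems, Rate of convergence, Lower bounds, Haugazeau's method.

## 1. Introduction

Let $A$ be a real matrix with $n$ columns, let $b\neq0$, and suppose that $K=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ is not empty. For a strictly convex norm, the problem

$$\min\{\|x\|\mid x\in K\}\tag{P}$$

has a unique solution. Bahi and Ross [3] find it with one Euclidean projection onto $K$ and one dual line search per iteration. They prove convergence for all smooth, strictly convex norms, without a rate. Their experiments with the $\ell^p$-norm favor $p>2$, and they suggest that the slower runs for $p<2$ may be due to the implementation of the line search.

We ask how far their convergence theorem can be improved. For $p\ne2$, $n\ge n_0(p)$ and $\varepsilon\le\varepsilon_0(p)$, we show that the worst-case number of iterations needed to pass their stopping test with tolerance $\varepsilon$ is

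$$n^{(p-2)/2}\,\varepsilon^{-(p-1)}\quad(2<p<\infty),\qquad n^{(2-p)/p}\,\varepsilon^{-1}\quad(1<p<2),\tag{1.1}$$

up to factors depending only on $p$. Thus the exponent of $1/\varepsilon$ is worse for $p>2$. An exact line search does not change (1.1). We also show that the original algorithm has no rate valid for all smooth, strictly convex norms, even for two equations in four unknowns.

With an exact line search, the algorithm becomes a method of Haugazeau's type [8], [4]. The closest earlier work is that of Pang [11]. Under a linear metric inequality, he proves the rate $O(1/k)$ for strongly convex objectives with Lipschitz gradient, assumptions which exclude $\|\cdot\|_p^2$ for $p\ne2$. He attains this rate with two half-spaces that are used one at a time. His slower examples need a large dimension or the failure of the metric inequality. For the related Frank–Wolfe method, lower bounds near $1/k$ go back to Canon and Cullum [5] and Wolfe [12], and the lower bounds of [7] need a dimension that grows with $k$.

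Here the dimension stays fixed as $k$ grows, the feasible set is a polyhedron, and every step uses the exact projection onto the whole of it. The rate is nevertheless slower than $1/k$ for $p>2$, and its dependence on $n$ is determined as well. The upper bound follows the usual argument for conditional gradient methods with Hölder gradients (compare [10]), so the main contribution is the lower bound. It concerns these particular algorithms: without sign constraints, methods using weighted least squares are much faster [1].

The first projection in our examples produces an inequality that is slack at the solution. Short steps can only dilute it, and a zigzag in another direction keeps the steps short. With exact steps this is the zigzag of steepest descent [2]. The half step of [3] makes it unstable, in line with the chaotic behavior of damped gradient methods studied in [6]. We use nested intervals to select a system on which it lasts forever.

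## 2. Notation and duality

Let $\bar x$ be the solution of (P) and $d=\|\bar x\|$. We write $N$ for the dual norm, which is continuously differentiable away from $0$. A *cut* is a pair $(g,\beta)$ such that $\langle g,x\rangle\ge\beta$ on $K$. If $g\neq0$, it gives the dual bound $d\ge\beta/N(g)$.

For $h\ne0$, the point of least norm in $\{x\mid\langle h,x\rangle\ge1\}$ is

$$a(h)=\nabla N(h)/N(h),\qquad\text{with}\quad\langle h,a(h)\rangle=1,\quad\|a(h)\|=1/N(h).$$

Throughout, $1/p+1/q=1$ and $\bar p=\max(p,2)$. Sequences of vectors carry superscripts.

The modulus of smoothness of $\ell^q$ has power type $\min(q,2)=\bar p/(\bar p-1)$ [9, §1.e]. That is, for some $C_p\ge1$,

$$\|g+u\|_q+\|g-u\|_q\le2+C_p\|u\|_q^{\bar p/(\bar p-1)}\qquad\text{when }\|g\|_q=1.$$

For $N=\|\cdot\|_q$ and $N(g)=1$, convexity then gives

$$N(g+u)\le1+\langle\nabla N(g),u\rangle+C_pN(u)^{\bar p/(\bar p-1)}.\tag{2.1}$$

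## 3. Algorithm

Let $P_K$ be the Euclidean projection onto $K$.

**Algorithm 3.1** ([3]). Start with $x^0=P_K(0)$, $g^0=x^0/N(x^0)$ and $\beta_0=\langle g^0,x^0\rangle$. For $k=0,1,\dots$ do the following.

*Step 1.* Put $h^k=g^k/\beta_k$, $x^{k+1}=P_K(a(h^k))$, $u=x^{k+1}-a(h^k)$ and $\gamma=\langle u,x^{k+1}\rangle$. Terminate if $u=0$.

*Step 2.* If $\gamma\ge\beta_kN(u)+\frac14\|u\|_2^2$, select the cut $(u,\gamma)$. Otherwise select $(g^k+\frac\alpha2u,\ \beta_k+\frac\alpha2\gamma)$, where $\alpha$ is the positive root of

$$\beta_kN(g^k+\alpha u)=\beta_k+\alpha\gamma-\tfrac\alpha2\|u\|_2^2.\tag{3.1}$$

*Step 3.* Scale the selected cut to obtain $(g^{k+1},\beta_{k+1})$ with $N(g^{k+1})=1$.

The root exists by [3, Lemma 3.3], and it is unique by convexity.

**Algorithm 3.2.** Proceed in the same way, but in Step 2 select the nonnegative combination of $(g^k,\beta_k)$ and $(u,\gamma)$ that makes $\beta_{k+1}$ largest.

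The stopping test of [3] is

$$(\|x^k\|-\beta_k)/\|x^k\|\le\varepsilon.\tag{3.2}$$

Its left side is at least $\delta_k=1-\beta_k/d$.

**Lemma 3.3.** *Let the norm be $\ell^p$, let $\kappa_n=n^{|1/2-1/p|}$ and let $0<t\le1$. If $\|u\|_p\ge td$ at iteration $k$ of either algorithm, then $\delta_k-\delta_{k+1}\ge c\,(t/\kappa_n)^{\bar p}$, where $c>0$ depends only on $p$.*

**Proof.** From a given cut, Algorithm 3.2 gains at least as much as Algorithm 3.1, so we consider the latter. Put $\varrho=\|u\|_2^2/N(u)$. Since $\|u\|_p\|u\|_q\le\kappa_n\|u\|_2^2$, we have $\varrho\ge td/\kappa_n$.

In the first alternative of Step 2, $\beta_{k+1}-\beta_k\ge\varrho/4$. In the second, put $T=\alpha N(u)$. As $\gamma=\beta_k\langle\nabla N(g^k),u\rangle+\|u\|_2^2$, (2.1) and (3.1) give $T\ge(\varrho/(2C_pd))^{\bar p-1}$. By convexity and (3.1),

$$\beta_kN(g^k+\tfrac\alpha2u)\le\beta_k+\tfrac\alpha2\gamma-T\varrho/4.$$

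Hence

$$\beta_{k+1}-\beta_k\ge\frac{T\varrho/4}{1+T/2}\ge\frac\varrho6\min(1,T).\qquad\square$$

For the lower bound we describe a step as a move along a segment.

**Lemma 3.4.** *Let $h=h^k$, suppose $\gamma>0$, and put*

$$w=u/\gamma,\qquad h(\lambda)=h+\lambda(w-h),\qquad\varphi(\lambda)=N(h(\lambda))/N(h).$$

*Algorithm 3.2 takes $h^{k+1}=h(\lambda)$ with $\lambda$ minimizing $\varphi$ on $[0,1]$. If $\varphi(1)>1$, Algorithm 3.1 takes $\lambda=\Lambda/(2-\Lambda)$, where $\Lambda$ is the unique root in $(0,1)$ of*

$$\varphi(\Lambda)=1+\tfrac12\Lambda\varphi'(0).\tag{3.3}$$

**Proof.** The first assertion is immediate. We have $\varphi'(0)=\langle w,a(h)\rangle-1=-\|u\|_2^2/\gamma<0$. The test in Step 2 therefore reads $\varphi(1)\le1+\varphi'(0)/4$, and it fails. The substitution $\Lambda=\alpha\gamma/(\beta_k+\alpha\gamma)$ turns (3.1) into (3.3). The weight of $w$ in $h^{k+1}$ is $\alpha\gamma/(2\beta_k+\alpha\gamma)=\Lambda/(2-\Lambda)$. $\square$

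## 4. A family of slow systems

In this section we work in $\mathbb R^4$ and project in the norm $\langle x,Mx\rangle^{1/2}$, where $M$ is positive and diagonal. Accordingly $u=M(x^{k+1}-a(h^k))$ and $h^0=Mx^0/\langle x^0,Mx^0\rangle$. The substitution $x\mapsto M^{1/2}x$ recovers the setting of Section 3, so Lemma 3.4 applies. Multiplying $M$ by a positive number changes neither $h^0$ nor $w$. We write $(g,h)_*=\langle g,M^{-1}h\rangle$ and $t^{[q-1]}=|t|^{q-1}\operatorname{sgn}t$.

**The norms.** Two cases are treated together.

*Case I.* Let $1<q<2$. Let $\chi$ be odd, continuous and increasing, and suppose that on $[0,\infty)$ it is concave and satisfies $\chi(t)\ge t^{q-1}$. The unit ball of $N$ is

$$|h_1|^q+|h_2|^q+|h_4|^q+q\int_0^{h_3}\chi(t)\,dt\le1.$$

For $\chi(t)=t^{[q-1]}$ this is the $\ell^q$-ball.

*Case II.* Let $q>2$ and $N=\|\cdot\|_q$.

In both cases $N$ is smooth and strictly convex, and so is the primal norm. Implicit differentiation gives a positive continuous function $J$ on $\mathbb R^4\setminus\{0\}$ such that

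$$a(h)_i=J(h)\,h_i^{[q-1]},\tag{4.1}$$

except that $a(h)_3=J(h)N(h)^{q-1}\chi(h_3/N(h))$ in Case I.

**The systems.** We use a small number $\sigma>0$ and parameters

$$\kappa\ge1/\sigma,\qquad0\le\eta\le\sigma^2,\qquad0\le\zeta\le\sigma^{3/2}.$$

The symbol $o(1)$ refers to $\sigma\to0$ and is uniform in everything except $q$ and $\chi$. Constants depend only on $q$ and $\chi$. All assertions of this section are for sufficiently small $\sigma$.

In *Case I*, put

$$M=\operatorname{diag}(1,1,\kappa^2,1),\qquad e=(\tfrac35,\tfrac45,0,0),\qquad v=\hat v=(0,0,1,0),\qquad\hat a=a(e).$$

Since $\hat a_1/\hat a_2>e_1/e_2$, the vector $f=e+t(\hat a_2,-\hat a_1,0,0)$ satisfies, for a fixed large $t$,

$$\langle f,\hat a\rangle=1,\qquad\langle f,e\rangle<0,\qquad(q-1)\Big(\frac{f_1}{e_1}-\frac{f_2}{e_2}\Big)+\frac{e_1}{\hat a_1}-\frac{e_2}{\hat a_2}\ge2.\tag{4.2}$$

Let $s_0=\sigma$, $z_0=\zeta$, $h^0=e+s_0f+z_0v$ and $x^0=M^{-1}h^0/(h^0,h^0)_*$. Then $\langle e,x^0\rangle=1-\sigma\langle f,e\rangle+O(\sigma^2)$ and $x^0_3=(1+o(1))\zeta/\kappa^2$. For $\zeta>0$ it follows that

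$$L:=(\langle e,x^0\rangle-1)/x_3^0\ge\kappa^2.$$

The system is

$$\langle e,x\rangle-Lx_3=1,\qquad x_4=\frac{\eta}{s_0}\big(\langle h^0,x\rangle-1\big).$$

In *Case II*, put

$$M=\operatorname{diag}(1,\kappa^2,\kappa^2,1),\quad e=(1,1,1,0),\quad\hat v=\tfrac1{\sqrt2}(0,1,-1,0),\quad\hat f=(0,\tfrac32,\tfrac32,0).$$

Then $\hat a=a(e)=e/3$ and $\langle\hat f,\hat a\rangle=1$. Let

$$G=e+\sigma\hat f+\zeta\hat v,\qquad x^0=M^{-1}G/(e,G)_*,\qquad h^0=G/\langle G,x^0\rangle,$$

$$f=\hat f-\langle\hat f,x^0\rangle e,\qquad v=\hat v-\langle\hat v,x^0\rangle e.$$

We have $f-\hat f=O(\kappa^{-2})$ and $v-\hat v=O(\zeta\kappa^{-2})$. Again $h^0=e+s_0f+z_0v$, now with $(s_0,z_0)=(1+o(1))(\sigma,\zeta)$. The system is

$$\langle e,x\rangle=1,\qquad\langle v,x\rangle=0,\qquad x_4=\frac{\eta}{s_0}\big(\langle h^0,x\rangle-1\big).$$

Statements about $K$ will always assume $\eta,\zeta>0$. In both cases $x^0\in K$, and the condition $x_4\ge0$ places $K$ in the half-space $\langle h^0,x\rangle\ge1$. The projection of $0$ onto this half-space is $x^0$. Hence both algorithms start from $h^0$.

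Put $r=(0,0,0,1)-\eta f$ and consider the line

$$\mathcal L=\{x\mid\langle e,x\rangle=1,\ \langle v,x\rangle=\langle r,x\rangle=0\}.$$

Its points satisfy the system. Those near $\hat a$ are nonnegative, since $x_4=\eta\langle f,x\rangle$, and so they lie in $K$. Moreover,

$$\langle e+zv+yr,x\rangle\ge1\qquad(x\in K,\ |z|\le3\kappa,\ |y|\le1).\tag{4.3}$$

In Case II this holds because $K\subset\mathcal L$. In Case I the left side equals $1+x_3\big(L+z+y\eta(L+\zeta)/\sigma\big)$, and $L\ge\kappa^2$.

**The states.** A *state* is a vector $h=e+sf+zv+yr$ with $s>0$. With $a=a(h)$, define

$$D=1-\langle e,a\rangle,\quad Y=-\langle v,a\rangle,\quad E=-\langle r,a\rangle,\quad R=\frac{\kappa Y}{s},\quad\Theta=\frac{J(e)}{J(h)}\,\frac Es.$$

The identity $\langle h,a\rangle=1$ and (4.1) give

$$D=s\langle f,a\rangle-zY-yE,\tag{4.4}$$

$$s\Theta=\eta B-Q,\qquad\text{where}\quad B=J(e)\sum_if_ih_i^{[q-1]},\quad Q=J(e)\,y^{[q-1]}.\tag{4.5}$$

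We call a state *regular* if

$$s\le2\sigma,\qquad|z|,|y|\le1,\qquad|\Theta-50y|\le\tfrac1{10},\tag{4.6}$$

$$\tfrac1{20}\le|R|\le2.\tag{4.7}$$

Here $s$ measures what remains of the first cut, $R$ measures the zigzag, and $\Theta$ measures the disturbance caused by $x_4$.

**Lemma 4.1.** *Let $h$ be regular, let $x$ be the projection of $a(h)$ onto $\mathcal L$, and let $u=M(x-a(h))$. Then $h=e+o(1)$ and $u=\gamma w$, where*

$$\gamma=\langle u,x\rangle=s(1+o(1)),\quad w=e+\rho\kappa v+\theta r,\quad\rho=R+o(1),\quad\theta=\Theta+o(1).$$

*If $\eta,\zeta>0$, then $x$ is also the projection onto $K$, and $\beta=1/N(h)$ satisfies $1-\beta/d\ge s/3$.*

**Proof.** For regular states, $Y$ and $E$ are $O(s)$. Any limit of regular states as $\sigma\to0$ thus has the form $\tilde h=e+z\hat v+(0,0,0,y)$, with $\langle\hat v,a(\tilde h)\rangle=a(\tilde h)_4=0$. The formulas for $a$ force $z=y=0$. Hence $z,y=o(1)$ and $h=e+o(1)$. In particular $|\Theta|\le\frac1{10}+o(1)$, and $D=s(1+o(1))$ by (4.4).

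The vector $u$ lies in the span of $e,\kappa v,r$. Its products $(\cdot,\cdot)_*$ with these vectors are $D,\kappa Y,E$, and their Gram matrix is $I+o(1)$. This gives the formula for $u$.

Next, $x=\hat a+o(1)$, so $x\in K$. By (4.3), $x$ minimizes $\langle w,\cdot\rangle$ on $K$, so it is the projection onto $K$. Finally, (4.3) gives $d\ge1/N(h-sf)$, and by convexity

$$\frac d\beta\ge\frac{N(h)}{N(h-sf)}\ge1+s\langle f,a(h-sf)\rangle\ge1+\frac s2.\qquad\square$$

We now apply the rules of Lemma 3.4 with this $w$. They define a step even when $\eta=0$. For $\eta,\zeta>0$ it is the actual step of the algorithm.

**Lemma 4.2.** *Let $h$ be regular. Then $\varphi(1)>1$, and either algorithm leads to a state $h^+$ with the following properties.*

*(a) $s^+=(1-\lambda)s$, where $0<\lambda\le C\kappa^{-\bar p}s^{\bar p-1}$. In Case I, also $\lambda\le\chi^{-1}(s)$.*

*(b) $h^+$ satisfies (4.6).*

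*(c) For Algorithm 3.1, $R^+\operatorname{sgn}R>-\frac1{20}$ if $|R|=2$, and $R^+\operatorname{sgn}R<-2$ if $|R|=\frac1{20}$.*

*(d) For Algorithm 3.2, $RR^+=-1-\Theta^2+o(1)$.*

**Proof.** We take $R>0$; for $R<0$, reverse the signs of $v,\hat v,z,\rho$. Along the segment,

$$s(\lambda)=(1-\lambda)s,\qquad z(\lambda)=z+\lambda(\rho\kappa-z),\qquad y(\lambda)=y+\lambda(\theta-y).$$

*The change in $R$.* In Case I we have $z<0$, and we put

$$X(t)=\frac\kappa sJ(e)N(e)^{q-1}\chi\Big(\frac{(\rho\kappa-z)t}{N(e)}\Big),\qquad\lambda_0=\frac{-z}{\rho\kappa-z}.$$

In Case II we put $X(t)=(q-1)J(e)\rho\kappa^2t/s$ and $\lambda_0=X^{-1}(R)$. In both cases $X$ is odd, increasing, and concave on $[0,\infty)$.

Let $\lambda_1=X^{-1}(80)$. In Case I, $\lambda_1\le C\kappa^{-1}\chi^{-1}(Cs/\kappa)$ and $\chi^{-1}(t)\le t^{p-1}$. In Case II, $\lambda_1\le Cs/\kappa^2$. So $4\lambda_1$ satisfies the bounds in (a), and

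$$\kappa\lambda_1=o(1),\qquad\lambda_1^{\min(1,q-1)}=o(s).\tag{4.8}$$

From now on let $0\le\lambda\le4\lambda_1$. Then $h(\lambda)=e+o(1)$ and

$$R(\lambda)=X(\lambda_0-\lambda)+o(1),\qquad\lambda_0<\lambda_1,\qquad|X(\lambda_0-\lambda)|\le320.\tag{4.9}$$

In Case I this follows from the formula for $a(h)_3$: by concavity, changing the argument of $\chi$ by a factor $1+o(1)$ changes its value by such a factor. In Case II, $a$ is continuously differentiable near $e$ and $w-h=\rho\kappa\hat v+O(1)$. Thus $Y'(\lambda)=-\rho\kappa\big((q-1)J(e)+o(1)\big)$, which gives (4.9).

*The change in $\Theta$.* We first show that $B'(\lambda)=o(1)$. In Case I, $B$ depends only on $h_1$ and $h_2$, whose derivatives are $o(1)$. In Case II, $f_2=f_3$, and the first three coordinates of $w-h$ are those of $\rho\kappa\hat v+o(1)$. Hence

$$B'(\lambda)=O\big(\kappa|h_2(\lambda)-h_3(\lambda)|\big)+o(1).$$

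By (4.1) and (4.9), $h_2(\lambda)-h_3(\lambda)=O(|Y(\lambda)|+\kappa^{-2})=o(1/\kappa)$, as required.

Write $\Delta$ for the increment from $0$ to $\lambda$. Then $|\Delta B|\le\lambda$ and $\Delta Q=O(\lambda^{\min(1,q-1)})$. By (4.5),

$$(1-\lambda)\Delta\Theta=\lambda\Theta+(\eta\Delta B-\Delta Q)/s.\tag{4.10}$$

With (4.8) this gives $\Delta\Theta=o(1)$. So $\Xi=\Theta-50y$ changes by $o(1)$, and the bound $|\Xi|\le\frac1{10}$ is preserved if $|\Xi|\le\frac1{20}$.

Suppose $\Xi\ge\frac1{20}$. Then $y'(\lambda)=\theta-y\ge\frac1{25}$. We claim that $\eta\Delta B-\Delta Q\le\lambda s$. If $s\ge\eta$, this holds because $\Delta Q\ge0$. If $s<\eta$, then $B(\lambda)=1+o(1)$ and (4.5) give $Q(\lambda)\ge\eta/2$. In that case $0<y(\lambda)=o(1)$ and

$$Q'(\lambda)=(q-1)Q(\lambda)y'(\lambda)/y(\lambda)\ge\eta,$$

which proves the claim. Now (4.10) gives $\Delta\Theta\le2\lambda\le50\Delta y$, so $\Xi$ does not increase.

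If $\Xi\le-\frac1{20}$, then $y'\le-\frac1{25}$. The same argument gives $\eta\Delta B-\Delta Q\ge-\lambda s$, so $\Xi$ does not decrease. Thus (4.6) holds for all $\lambda\le4\lambda_1$.

*The step length.* Since $w-h(\lambda)=(1-\lambda)(w-h)$,

$$-\varphi'(\lambda)=\frac{\varphi(\lambda)}{1-\lambda}\big(D(\lambda)+\rho\kappa Y(\lambda)+\theta E(\lambda)\big).$$

Using (4.4), (4.9) and $\Delta\Theta=o(1)$, we obtain

$$-\varphi'(\lambda)=s\big(1+\Theta^2+RX(\lambda_0-\lambda)+o(1)\big),\qquad\Theta^2\le0.02.\tag{4.11}$$

As $X$ is odd, the mean of $X(\lambda_0-\cdot)$ over $[0,\lambda]$ is

$$\bar X(\lambda)=-\frac1\lambda\int_{\lambda_0}^{\lambda-\lambda_0}X(t)\,dt.$$

We have $X\ge80$ on $[\lambda_1,3\lambda_1]$, so $\bar X(4\lambda_1)\le-40$. Since $R\ge\frac1{20}$, integration of (4.11) gives $\varphi(4\lambda_1)>1$. By convexity $\varphi(1)>1$, and both $\Lambda$ and the minimizer of $\varphi$ lie in $(0,4\lambda_1)$. This proves (a) and (b). Putting $\varphi'=0$ in (4.11) proves (d).

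For Algorithm 3.1, (3.3) and (4.11) give

$$\bar X(\Lambda)=\frac12\Big(R-\frac{1+\Theta^2}{R}\Big)+o(1).$$

Let $R=2$, so that $\bar X(\Lambda)>0.7$. If $\Lambda\ge\frac32\lambda_0$, we would have $\bar X(\Lambda)\le X(\lambda_0)/3=\frac23+o(1)$. Hence $\Lambda<\frac32\lambda_0$, and the step $\Lambda/(2-\Lambda)$ is less than $\lambda_0$. By (4.9), $R^+\ge-o(1)$.

Let $R=\frac1{20}$, so that $\bar X(\Lambda)<-9$ and hence $X(\Lambda-\lambda_0)>9$. Since $X(3\lambda_0)\le3X(\lambda_0)<9$, we get $\Lambda-\lambda_0>3\lambda_0$. The step $\lambda\ge\Lambda/2$ therefore satisfies $\lambda-\lambda_0\ge(\Lambda-\lambda_0)/3$. Concavity gives $X(\lambda-\lambda_0)>3$, so $R^+<-2$. This proves (c). $\square$

**Lemma 4.3.** *Fix $\kappa\ge1/\sigma$.*

*(a) For $\eta=\sigma^2$ there is $\zeta>0$ such that all iterates $h^k$ of Algorithm 3.1 are regular.*

*(b) For every $k_1$ there are $\eta,\zeta>0$ such that the iterates $h^0,\dots,h^{k_1}$ of Algorithm 3.2 are regular.*

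**Proof.** The state $h^0$ has $y=0$ and $\Theta=O(\sigma)$, so it satisfies (4.6). Its value $R_0$ is continuous in $\zeta$, is independent of $\eta$, and vanishes at $\zeta=0$. The formulas for $a$ give $\langle v,a(h^0)\rangle\ge c\zeta$ with $c>0$, so $R_0<-2$ at $\zeta=\sigma^{3/2}$.

(a) We construct nested compact intervals $I_k\subset(0,\sigma^{3/2}]$ with two properties: the states $h^0,\dots,h^k$ are regular for $\zeta\in I_k$, and $(-1)^{k+1}R_k$ maps $I_k$ continuously onto $[\frac1{20},2]$.

The intermediate value theorem gives $I_0$. On $I_k$ the root of (3.3) is simple, so $h^{k+1}$ is continuous in $\zeta$. By Lemma 4.2(c), $(-1)^{k+2}R_{k+1}$ takes a value below $\frac1{20}$ and a value above $2$. It therefore maps some compact subinterval $I_{k+1}$ onto $[\frac1{20},2]$. There $h^{k+1}$ is regular, by Lemma 4.2(b). Any $\zeta\in\bigcap_kI_k$ proves (a).

(b) Choose $\zeta$ with $R_0=-1$, and first run the recursion with $\eta=0$. Then $y$ stays zero and the vectors $w^k$ lie in the plane spanned by $e$ and $v$. At the minimizer of $\varphi$ we have $\langle w^k,a(h^{k+1})\rangle=1$, which is also the value of $\langle w^k,\cdot\rangle$ on $\mathcal L$. So $(w^k,w^{k+1})_*=0$ while the states are regular. In a plane this forces $w^{k+2}=w^k$.

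By Lemmas 4.1 and 4.2(d), $\rho_0=-1+o(1)$ and $\rho_1=1+o(1)$. If $h^k$ is regular and $\rho_k\in\{\rho_0,\rho_1\}$, the same lemmas give $0.9\le|R_{k+1}|\le1.1$. Then $h^{k+1}$ is regular, and again $\rho_{k+1}\in\{\rho_0,\rho_1\}$. Thus $0.9\le|R_k|\le1.1$ for all $k$.

The minimizer of $\varphi$ is unique, so each step is continuous in the state and in $\eta$. Hence (4.7) holds up to $k_1$ for small $\eta>0$. Lemma 4.2(b) supplies (4.6). $\square$

The last lemma transfers the estimate to the primal iterates.

**Lemma 4.4.** *In Case I with $\eta,\zeta>0$, the point $x$ of Lemma 4.1 satisfies $\|x-\bar x\|\ge cs$ for a constant $c>0$.*

**Proof.** Let $\bar h=e+\bar zv+\bar yr$ minimize $N$ over $e+\operatorname{span}(v,r)$. For $\eta=0$ the unique minimizer is $e$, so $\bar h=e+o(1)$. The point $a(\bar h)$ lies on $\mathcal L$ near $\hat a$, hence in $K$. By (4.3) it is $\bar x$.

Let $\bar B,\bar Q$ be the values of $B,Q$ at $\bar h$. Then $\bar Q=\eta\bar B$. Since $q<2$ and $y,\bar y=o(1)$, (4.5) gives

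$$|y-\bar y|\le|Q-\bar Q|\le s+\eta|B-\bar B|\le s+C\eta(s+\eta|y-\bar y|).$$

Thus $y-\bar y=O(s)$, and $h_i-\bar h_i=sf_i+o(s)$ for $i=1,2$. Lemma 4.1 also gives $x_i-a(h)_i=se_i+o(s)$ for $i=1,2$. By (4.1) and (4.2),

$$\log\frac{x_1}{x_2}-\log\frac{\bar x_1}{\bar x_2}\ge(2+o(1))s.$$

Both points are near $\hat a$, where $\log(x_1/x_2)$ is Lipschitz. $\square$

## 5. Rate of convergence

We return to the ordinary Euclidean projection in $\mathbb R^n$. Recall that $\kappa_n=n^{|1/2-1/p|}$, so that (1.1) equals $\kappa_n^{\bar p}\varepsilon^{1-\bar p}$.

**Theorem 5.1.** *Let the norm be $\ell^p$, with $1<p<\infty$ and $p\ne2$. There are positive constants $c,C,n_0,\varepsilon_0$, depending only on $p$, for which the following hold.*

*(a) On every feasible system in $n$ unknowns with $b\ne0$, Algorithms 3.1 and 3.2 satisfy*

$$\delta_k\le C\,(1+k/\kappa_n^{\bar p})^{-1/(\bar p-1)}.$$

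*For $0<\varepsilon\le1$, they terminate or pass (3.2) within $C\kappa_n^{\bar p}\varepsilon^{1-\bar p}$ iterations.*

*(b) For every $n\ge n_0$ there is a system in $n$ unknowns on which Algorithm 3.1 never terminates and*

$$\delta_k\ge c\,(1+k/\kappa_n^{\bar p})^{-1/(\bar p-1)}\qquad\text{for all }k.$$

*On this system, for every $\varepsilon\le\varepsilon_0$, passing (3.2) takes at least $c\kappa_n^{\bar p}\varepsilon^{1-\bar p}$ iterations.*

*(c) For every $n\ge n_0$ and $\varepsilon\le\varepsilon_0$ there is a system in $n$ unknowns on which Algorithm 3.2 takes at least $c\kappa_n^{\bar p}\varepsilon^{1-\bar p}$ iterations to terminate or pass (3.2).*

**Proof.** (a) At iteration $k$ we have $\|u\|_p\ge\|x^{k+1}\|_p-\beta_k\ge\delta_kd$. Lemma 3.3 gives $\delta_{k+1}\le\delta_k-c\kappa_n^{-\bar p}\delta_k^{\bar p}$. So $\delta_k^{1-\bar p}$ grows by at least $(\bar p-1)c\kappa_n^{-\bar p}$ at each step, which proves the bound on $\delta_k$.

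In particular, $\delta_k\le\varepsilon$ after $O(\kappa_n^{\bar p}\varepsilon^{1-\bar p})$ iterations. If (3.2) fails at index $k+1$, then $\|u\|_p>\varepsilon d$ at iteration $k$, so $\delta_k-\delta_{k+1}\ge c(\varepsilon/\kappa_n)^{\bar p}$. This can happen only $O(\kappa_n^{\bar p}\varepsilon^{1-\bar p})$ more times.

(b) and (c). We realize the weights of Section 4 by repeating coordinates. Replace a coordinate $x_i$ by $j$ unknowns, constrained to be equal, each with value $j^{-1/p}x_i$. This preserves the $\ell^p$-norm and nonnegativity, and gives $x_i$ the Euclidean weight $j^{1-2/p}$. The vectors of both algorithms stay constant on each block. The $\ell^q$-norm of such a vector equals that of the functional it induces on $\mathbb R^4$. So the algorithms reduce to their weighted forms in $\mathbb R^4$.

For $p>2$, use Case I with $\chi(t)=t^{[q-1]}$ and repeat $x_3$, with $j=n-3$. For $p<2$, use Case II and repeat both $x_1$ and $x_4$, with $j=\lfloor(n-2)/2\rfloor$; a leftover unknown is set to zero. In both cases the weights form a multiple of $M$, with $\kappa=j^{|1/2-1/p|}$ comparable to $\kappa_n$. Fix $\sigma=\sigma(p)$ small enough for Section 4, and choose $n_0$ so that $\kappa\ge1/\sigma$.

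While the states are regular, Lemma 4.2(a) gives

$$s_{k+1}^{1-\bar p}\le s_k^{1-\bar p}+C\kappa^{-\bar p}.$$

Also $s_0\ge\sigma/2$, and Lemma 4.1 gives $\delta_k\ge s_k/3$ and $u\ne0$. The lower bound on $\delta_k$ in (b) therefore holds along any run of regular states. It implies that (3.2) fails when $k<c'\kappa_n^{\bar p}\varepsilon^{1-\bar p}$ and $\varepsilon\le\varepsilon_0$, for suitable $c',\varepsilon_0>0$. Now (b) and (c) follow from the two parts of Lemma 4.3. $\square$

**Theorem 5.2.** *Let $(\varepsilon_k)$ be any positive sequence tending to zero. There are a smooth, strictly convex norm on $\mathbb R^4$ and a system of two equations for which Algorithm 3.1 never terminates and, for all sufficiently large $k$,*

$$\delta_k\ge\varepsilon_k\qquad\text{and}\qquad\|x^k-\bar x\|\ge\varepsilon_k.$$

**Proof.** Choose increasing positive integers $k_j$, $j\ge0$, such that $\varepsilon_k\le4^{-j-2}$ for $k\ge k_j$. Put $\psi(t)=\min(t,1/(4k_j))$ on $(2^{-j-1},2^{-j}]$, and $\psi(t)=t$ for $t>1$. Then $F(t)=\int_0^t\psi$ is convex and strictly increasing, with $F(t)\le t^2$ and $F(2^{-j})\le1/(4k_j)$.

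Use Case I with $q=3/2$ and with $\chi$ the odd extension of $F^{-1}$. Fix a small $\sigma$, put $\kappa=1/\sigma$, and take the system of Lemma 4.3(a). Replacing $x_3$ by $\kappa x_3$ makes the projection Euclidean, and the norm remains smooth and strictly convex.

By Lemma 4.2(a), $s_{k+1}\ge s_k(1-F(s_k))\ge\frac34s_k$. Suppose $s_k\le s_0/4$, and choose $j$ with $2^{-j-2}<s_k\le2^{-j-1}$. Then $2^{-j}<s_0$, so the first term of the sequence not exceeding $2^{-j}$ is at least $\frac34\,2^{-j}$. Each later step lowers it by at most $2^{-j}/(4k_j)$. Hence $k\ge k_j$, and $\varepsilon_k\le4^{-j-2}<s_k^2$.

We have shown that $s_k\ge\min(s_0/4,\sqrt{\varepsilon_k})$ for all $k$. By Lemmas 4.1 and 4.4, $\delta_k\ge s_k/3$ and $\|x^k-\bar x\|\ge cs_{k-1}\ge cs_k$. Both exceed $\varepsilon_k$ for large $k$. $\square$

## 6. Conclusion

No rate can be added to the convergence theorem of [3] in its full generality. For the $\ell^p$-norm with $p\ne2$, in every sufficiently large fixed dimension, the worst-case error of the dual bound has exact order $k^{-1/(p-1)}$ if $p>2$ and $k^{-1}$ if $p<2$. The iteration count is (1.1), and an exact line search changes it by at most a factor depending on $p$.

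These are worst-case results in exact arithmetic, and they make no assertion about random systems. We have not decided whether one system attains the bound for Algorithm 3.2 at all tolerances.

## References

[1] Adil, D., Kyng, R., Peng, R. and Sachdeva, S., Iterative refinement for $\ell_p$-norm regression, Proc. SODA 2019; arXiv:1901.06764.

[2] Akaike, H., On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math., 11 (1959), 1-16.

[3] Bahi, S. and Ross, A., An algorithm for finding nonnegative minimal norm solutions of linear systems, Int. J. Numer. Anal. Model., 10 (2013), 745-755.

[4] Bauschke, H.H. and Combettes, P.L., Construction of best Bregman approximations in reflexive Banach spaces, Proc. Amer. Math. Soc., 131 (2003), 3757-3766.

[5] Canon, M.D. and Cullum, C.D., A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm, SIAM J. Control, 6 (1968), 509-516.

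[6] van den Doel, K. and Ascher, U., The chaotic nature of faster gradient descent methods, J. Sci. Comput., 51 (2012), 560-581.

[7] Guzmán, C. and Nemirovski, A., On lower complexity bounds for large-scale smooth convex optimization, J. Complexity, 31 (2015), 1-14.

[8] Haugazeau, Y., Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[9] Lindenstrauss, J. and Tzafriri, L., Classical Banach Spaces II, Springer, Berlin, 1979.

[10] Nesterov, Yu., Complexity bounds for primal-dual methods minimizing the model of objective function, Math. Program., 171 (2018), 311-330.

[11] Pang, C.H.J., First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247, 2015.

[12] Wolfe, P., Convergence theory in nonlinear programming, in Integer and Nonlinear Programming (J. Abadie, ed.), North-Holland, Amsterdam, 1970, 1-36.
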